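# Minimax Rates for Generalizing CATEs from a Randomized Trial with a Small Auxiliary Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing a conditional average treatment effect (CATE) from a randomized trial requires the covariates that drive participation. Outside the trial, these are often measured only in a small auxiliary sample. We determine how large that sample must be. In a Hölder model with no smoothness assumed on the covariate densities, we derive the minimax rate jointly in the trial size $n$ and the auxiliary size $m\le n$. The rate is exact for pointwise error, and exact up to logarithms for the excess risk. When the participation probability is smooth enough, the cost of the auxiliary sample depends only on the dimension shared by the selection covariates and the effect modifiers of interest. If they share no covariate, that cost is the parametric term $1/m$. With rougher participation probabilities the two risks separate: the oracle rate can require $m\asymp n$ at a point but only $m\approx n^{0.59}$ in excess risk. The second rate is attained by a learner that applies the doubly robust correction only on a subspace learned from the trial. All lower bounds hold even when the outcome regressions are known.

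## 1 Introduction

Trial participants usually differ from the population in which a treatment will be used. If the selection covariates $X_S$ modify the treatment effect, then the trial CATE given pre-specified effect modifiers $X_\tau$ need not equal the target-population CATE (pCATE). Robertson et al. (2023), Wen et al. (2026) and Rodriguez et al. (2026) correct for this with versions of the DR-Learner (Kennedy, 2023), for a trial nested in a cohort with fully observed covariates.

Rodriguez et al. (2026, Section 4.2) also introduce a design with *restricted selection covariates*. The cohort records only $X_\tau$, and $X_S$ is measured in the trial and in an auxiliary sample. They propose learners for this design but give no rates in the auxiliary sample size. In their simulations, enlarging that sample from 500 to 10,000 made little difference.

Standard arguments do not predict this. Using the auxiliary sample as the target sample of a DR-Learner gives the rate of a regression on $X_\tau$ from $m$ observations. First-order bounds for weighting give the rate of a regression on $X_S$ from $m$ observations. Either way, the auxiliary sample appears to face the full curse of dimensionality.

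For average effects, Dahabreh et al. (2019) study sub-sampling of non-participants. Colnet et al. (2022) give errors in both sample sizes for categorical covariates, and Zeng et al. (2023) give minimax lower bounds. For the CATE in a single population, Kennedy et al. (2024) derive the pointwise minimax rate under conditions on the covariate density. Hou and Li (2026) show that a rough density slows this rate. Liu and Neykov (2026) find the rate of Kennedy et al. again under $L_2$ loss. None of these minimax results covers the restricted design.

Here, we find the minimax rates for that design. Section 2 gives the model. Section 3 constructs the learners and states the pointwise rate (Theorem 1) and the excess-risk rate (Theorem 2). Section 4 derives the auxiliary sample sizes that are necessary and sufficient for the oracle rate, and Section 5 concludes. Proofs are in the Web Appendices.

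We borrow several ideas:

- undersmoothing the nuisances on separate folds (Newey and Robins, 2018);
- variance reduction by partial averaging (Newey, 1994);
- the full multigrid iteration (Brandt, 1977);
- estimating the column space of a wide, sparsely observed matrix from a debiased Gram matrix (Florescu and Perkins, 2016; Cai et al., 2021);
- lower bounds from cell-wise mixtures (Robins et al., 2009; Kennedy et al., 2024), and moment matching by duality (Lepski et al., 1999).

## 2 Estimands and identification

### 2.1 Set-up and notation

A cohort consists of $N$ i.i.d. units. Let $S$ indicate trial participation and $S'$ membership of the auxiliary sample. Let $A$ be the binary treatment and $Y$ the outcome. Write $X=(U,W,Z)\in[0,1]^d$, where
$$U=X_S\cap X_\tau,\qquad W=X_S\setminus X_\tau,\qquad Z=X_\tau\setminus X_S .$$
The dimensions of $X_S$, $X_\tau$, $U$ and $W$ are $d_S$, $d_\tau\ge1$, $d_U\ge0$ and $\Delta\ge1$. We observe
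$$O=(S,\ S',\ X_\tau,\ (S\vee S')W,\ SA,\ SY).$$
The probabilities $\mathbb P(S=1)=n/N$ and $\mathbb P(S'=1)=m/N$ are known, and $1\le m\le n\le N/2$. The cohort may be arbitrarily large.

The estimand is the pCATE, $\tau(x_\tau)=\mathbb E[Y^1-Y^0\mid X_\tau=x_\tau]$. Let $f$ and $g$ be the densities of $X$ in the population and in the trial. Put $\mu_a(X)=\mathbb E[Y\mid X,S=1,A=a]$ and $\theta=\mu_1-\mu_0$.

### 2.2 Identification and model

Fix $L\ge2$ and $\alpha,\beta,\gamma>0$. The Hölder ball $\mathcal H^s$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with those of top order $(s+1-\lceil s\rceil)$-Hölder with constant $L$.

**Assumption 1 (Design and identification).**

(a) Consistency and no interference hold. Given $X$, potential outcomes are mean exchangeable over $S$, and over $A$ in the trial.

(b) $\mathbb P(S=1\mid X)=\omega(X_S)$, and $S'$ is independent of all other variables.

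(c) $\pi=\mathbb P(A=1\mid X,S=1)\in[1/L,1-1/L]$ is known, and $|Y|\le1$.

Then $\tau(X_\tau)=\mathbb E[\theta(X)\mid X_\tau]$, and the sampling weight $r=f/g=\mathbb P(S=1)/\omega$ depends only on $X_S$. The transformed outcome $\tilde Y=(A-\pi)Y/\{\pi(1-\pi)\}$ is bounded and satisfies $\mathbb E[\tilde Y\mid X,S=1]=\theta(X)$.

**Assumption 2 (Overlap and smoothness).**

(a) $1/L\le f,g\le L$.

(b) $r\in\mathcal H^\alpha$, $\theta\in\mathcal H^\beta$ and $\tau\in\mathcal H^\gamma$.

(c) $\alpha/d_S+\beta/d\ge\gamma/(2\gamma+d_\tau)$.

*Remark.* Part (c) lets us isolate the cost of the missing covariates, and is not used in the lower bounds. It is weaker than the usual product condition for a DR-Learner with complete data, $\alpha/(2\alpha+d_S)+\beta/(2\beta+d)\ge\gamma/(2\gamma+d_\tau)$.

For a fixed $x_0\in[0,1]^{d_\tau}$, define the minimax risks
$$R_{\rm pt}=\inf_{\hat\tau}\sup\ \mathbb E\{\hat\tau(x_0)-\tau(x_0)\}^2,\qquad R_{\rm ex}=\inf_{\hat\tau}\sup\ \mathbb E\int(\hat\tau-\tau)^2f .$$
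The suprema are over all laws satisfying Assumptions 1 and 2. The second criterion is the excess risk of Rodriguez et al. (2026).

The rates depend on three exponents,
$$p_\tau=\frac{d_\tau}{\gamma},\qquad p_S=\frac{d_S}{\alpha},\qquad p_U=\frac{d_U}{\alpha\vee\gamma}.$$
The oracle rate is $\varepsilon_n=n^{-1/(2+p_\tau)}$, and we set
$$\varepsilon_0=\varepsilon_n\vee m^{-1/(2+p_U)}.$$
Throughout, constants depend only on $\alpha,\beta,\gamma,L$ and the dimensions, and $n$ exceeds such a constant. In particular, all bounds are uniform in $m$ and $N$.

## 3 Estimating the Population CATE

### 3.1 Sample splitting and second stage

For a set $I$ of cohort units and a function $\psi$, define
$$\mathbb F_I\psi=\frac N{m|I|}\sum_{i\in I}S_i'\psi(X_i),\qquad \mathbb G_I\psi=\frac N{n|I|}\sum_{i\in I}S_i\psi(X_i),\qquad \mathbb Y_I\psi=\frac N{n|I|}\sum_{i\in I}S_i\tilde Y_i\psi(X_i).$$
These are observable, and unbiased for $\int\psi f$, $\int\psi g$ and $\int\psi\theta g$. Split the cohort into five folds of nearly equal size, numbered 1 to 5.

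Let $\delta_l=2^{-l}$ and $k_l=\delta_l^{-d_S}$. Let $V_l$ be the space of functions of $x_S$ that are polynomials of degree at most $\lceil\alpha\rceil$ on each dyadic cube of side $\delta_l$. Let $\phi_l$ be the vector of a Lebesgue-orthonormal basis of $V_l$, with each element supported on one cube. Let $l_n$ be the largest $l$ with $k_l\le c_0n$, for a small constant $c_0$.

Web Appendix A constructs estimators $\hat r_l\in V_l$, $l\le l_n$, from fold 1 and $\hat\theta$ from fold 2. Their biases are $O(\delta_l^\alpha)$ and $O(n^{-\beta/d})$. We allow $k_l\gg m$, so $\hat r_l$ need not be consistent.

Given a target accuracy $\varepsilon\in[\varepsilon_0,1]$, take a dyadic $h\asymp\varepsilon^{1/\gamma}$ and put $D=h^{-d_\tau}$. Let $e(x_\tau)$ be the analogous basis of degree $\lceil\gamma\rceil$ on cubes of side $h$. Let $\hat\Gamma$ be the cohort average of $ee^\top$, with eigenvalues below $1/L$ raised to $1/L$. Each learner has the form
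$$\hat\tau=e^\top\hat\Gamma^{-1}\hat b,\qquad\text{where }\hat b\text{ estimates }b=\int e\,\theta\,r\,g .$$
Finally, let $l_*$ be the smallest $l\ge0$ with $\delta_l^\alpha\le\varepsilon$, and let $l_0=l_n\wedge l_*$.

### 3.2 Weighted and doubly robust learners

Define a weighted estimator and its doubly robust correction,
$$\hat b_l=\mathbb Y_3(e\,\hat r_l),\qquad \hat c_l=\mathbb F_3(e\,\hat\theta)-\mathbb G_3(e\,\hat r_l\hat\theta).$$
If $\varepsilon\ge m^{-1/(2+p_\tau)}$, we use the doubly robust learner $\hat b=\hat b_{l_n}+\hat c_{l_n}$. Otherwise we use the weighted learner $\hat b=\hat b_{l_0}$.

**Theorem 1 (Pointwise minimax rate).** *Under Assumptions 1 and 2, $R_{\rm pt}\asymp\varepsilon_{\rm pt}^2$, where*
$$\varepsilon_{\rm pt}=\varepsilon_0\vee\min\left\{m^{-\frac1{2+p_\tau}},\ (nm)^{-\frac1{2+p_\tau+p_S}}\right\}.$$
*The learner above with $\varepsilon=\varepsilon_{\rm pt}$ attains this rate at every $x_0$. The lower bound holds even if $\mu_0$, $\mu_1$ and the law of $X_\tau$ are known.*

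If $p_S\le2+p_U$, the minimum is dominated by $\varepsilon_0$. The pointwise risk and the excess risk are then both of exact order
$$n^{-\frac{2\gamma}{2\gamma+d_\tau}}+m^{-\frac{2(\alpha\vee\gamma)}{2(\alpha\vee\gamma)+d_U}}. \tag{1}$$
Only the shared dimension $d_U$ appears in the second term. The trial already identifies the law of $Z$ given $X_S$, and errors in the weights average out over $W$.

### 3.3 Projected DR-Learner

The excess risk can be polynomially smaller than the pointwise risk. Errors in the weights reach $b$ through the matrices
$$T_l=\int e\,\theta\,\phi_l^\top g .$$
These have small Frobenius norm, and hence few large singular values. The trial can locate the corresponding directions, so the auxiliary sample need only be spent on those.

For $l\le l_*$, let $\hat M_l$ be the symmetric part of $\mathbb Y_4(e\phi_l^\top)\,\mathbb Y_5(e\phi_l^\top)^\top$. Let $P_l$ project onto its eigenvectors with eigenvalue above
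$$t_l=\varepsilon^2\delta_l^{-2\alpha}\log^3n .$$
Let $P_\infty$ project onto the sum of the ranges of $P_l$ for $l_0<l\le l_*$, with $P_\infty=0$ if $l_0=l_*$. With $\hat b_{-1}=0$, the projected DR-Learner uses
$$\hat b=\sum_{l=0}^{l_0}P_l(\hat b_l-\hat b_{l-1})+P_\infty\hat c_{l_0}. \tag{2}$$

**Theorem 2 (Minimax excess risk).** *Let*
$$\varepsilon_{\rm rk}=\max_{0<\delta\le n^{-1/d_S}}\min\left\{\delta^\alpha,\ \Big(\frac{\delta^{2\alpha}}m\Big)^{\frac1{4+d_U/\gamma}},\ \Big(\frac{\delta^{2\alpha-d_U}}m\Big)^{\frac14}\right\},$$
$$\varepsilon_{\rm ex}=\varepsilon_0\vee\min\left\{m^{-\frac1{2+p_\tau}},\ n^{-\frac2{p_\tau+p_S}}\vee\varepsilon_{\rm rk}\right\}.$$
*Under Assumptions 1 and 2,*
$$\varepsilon_{\rm ex}^2(\log n)^{-2\alpha-5}\lesssim R_{\rm ex}\lesssim\varepsilon_{\rm ex}^2(\log n)^5 .$$
*With $\varepsilon=\varepsilon_{\rm ex}$, the upper bound is attained by the doubly robust learner if $\varepsilon\ge m^{-1/(2+p_\tau)}$, and by (2) otherwise. The lower bound holds even if $\mu_0$, $\mu_1$ and the law of $X_\tau$ are known.*

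The term $n^{-2/(p_\tau+p_S)}$ is the accuracy below which the trial cannot locate the relevant directions. The rank term $\varepsilon_{\rm rk}$ is the accuracy below which there are too many of them for the auxiliary sample. If $2\alpha\ge d_U$, the maximum over $\delta$ is at $n^{-1/d_S}$. If $d_U=0$, then $\varepsilon_{\rm rk}^2=\min\{n^{-2/p_S},\,n^{-1/p_S}m^{-1/2}\}$.

*Remark.* The restricted gDR-Learner of Rodriguez et al. (2026) depends on the selection model at first order. With correct outcome models its residual term has mean zero whatever weights are used, while its plug-in term still involves those weights. Theorem 2 gives the price of removing this dependence. If $m=n^a$ with $0<a\le1$ and $\alpha$ is small enough, then $\varepsilon_{\rm ex}=m^{-1/(2+p_\tau)}$, even with $\theta$ known. So a risk bound that relies on a correct outcome model alone must contain the full-dimensional rate in $m$.

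## 4 Required Size of the Auxiliary Sample

**Corollary 3.** *Under Assumptions 1 and 2, $R_{\rm pt}\asymp\varepsilon_n^2$ if and only if*
$$m\gtrsim m_{\rm pt}=\varepsilon_n^{-\max\{2+p_U,\ \min(2+p_\tau,\,p_S)\}}.$$
*If $m$ is a fixed power of $n$, then $R_{\rm ex}$ is within a power of $\log n$ of $\varepsilon_n^2$ if and only if $m\ge m_{\rm ex}$, where*
$$m_{\rm ex}=\begin{cases}\varepsilon_n^{-2-p_U},&p_S\le2+p_\tau,\\[2pt] \min\big\{n,\ \varepsilon_n^{-4}n^{-2/p_S}(\varepsilon_n^{1/\gamma}\vee n^{-1/d_S})^{-d_U}\big\},&2+p_\tau<p_S\le4+p_\tau,\\[2pt] n,&p_S>4+p_\tau .\end{cases}$$
*The closed form in the middle case assumes $2\alpha\ge d_U$.*

This follows by solving $\varepsilon_{\rm pt}\lesssim\varepsilon_n$ and $\varepsilon_{\rm ex}\le\varepsilon_n$ for $m$, using $n=\varepsilon_n^{-2-p_\tau}$ and $\varepsilon_{\rm rk}\le n^{-1/p_S}$.

The table evaluates the thresholds for dimensions used in Setting 3 of Rodriguez et al. (2026), taking $\beta=\gamma=2$. In every row, both standard arguments from Section 1 require $m\asymp n$.

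| $d_\tau$ | $d_S$ | $\Delta$ | $\alpha$ | $m_{\rm pt}$ | $m_{\rm ex}$ |
|---|---|---|---|---|---|
| 2 | 2 | 1 | 2 | $n^{5/6}$ | $n^{5/6}$ |
| 2 | 2 | 2 | 2 | $n^{2/3}$ | $n^{2/3}$ |
| 5 | 10 | 9 | 4 | $n^{5/9}$ | $n^{1/2}$ |
| 5 | 10 | 9 | 2 | $n$ | $n^{53/90}$ |

The threshold $m_{\rm ex}$ can be discontinuous in the smoothness. For $d_U=0$ and $p_\tau=4$, it equals $n^{5/12}$ at $p_S=8$ and $n$ for every $p_S>8$.

## 5 Discussion

An auxiliary sample that is polynomially smaller than the trial often suffices for the oracle rate. This is consistent with the insensitivity to its size reported by Rodriguez et al. (2026). The required size depends on the goal, since accuracy for one patient profile can need far more auxiliary data than accuracy on average over the population. Neither a larger cohort nor exact knowledge of the outcome regressions improves the rates.

The learners are designed to establish rates. They use the smoothness indices, and we have not evaluated them numerically. The logarithmic gap in Theorem 2 remains open. So do the rates when Assumption 2(c) fails, and when auxiliary sampling depends on $X_\tau$ in an unknown way.

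---

## Web Appendix A Nuisance Estimation

Write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Bounding variances by second moments gives
$$\operatorname{Var}(\mathbb F_I\psi)\lesssim\frac N{|I|}\frac{\|\psi\|_2^2}m,\qquad \operatorname{Var}(\mathbb G_I\psi)+\operatorname{Var}(\mathbb Y_I\psi)\lesssim\frac N{|I|}\frac{\|\psi\|_2^2}n. \tag{S1}$$

For polynomials of fixed degree on a cube, the supremum norm and the normalized $L_2$ norm are equivalent. Let $r_l$ be the $L_2(g)$ projection of $r$ on $V_l$. Comparing it with a Taylor polynomial on each cube gives
$$\|r_l-r\|_\infty\lesssim\delta_l^\alpha\qquad(l\ge0). \tag{S2}$$
Norm equivalence also gives $\|\phi_l(x)\|^2\lesssim k_l$ and $\|e(x)\|^2\lesssim D$.

**Lemma 1 (Nuisance estimators).** *For $c_0$ small enough and each $l\le l_n$, there is an estimator $\hat r_l\in V_l$, computed from fold 1, whose mean $\bar r_l$ satisfies $\|\bar r_l-r\|_\infty\lesssim\delta_l^\alpha$. For all $\psi$ and $x$,*
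$$\operatorname{Var}\Big(\int\psi\hat r_l\Big)\lesssim\frac{\|\psi\|_2^2}m,\qquad \mathbb E\,\hat r_l(x)^2\lesssim1+\frac{k_l}m .$$
*There is also an estimator $\hat\theta$, computed from fold 2, with*
$$\|\mathbb E\hat\theta-\theta\|_\infty\lesssim n^{-\beta/d},\qquad \operatorname{Var}\Big(\int\psi\hat\theta\Big)\lesssim\frac{\|\psi\|_2^2}n,\qquad \mathbb E\,\hat\theta(x)^2\lesssim1 .$$

*Proof.* We take $J_0$ steps at each level $j=0,\dots,l$ in turn, for a constant $J_0$ chosen below. There are $i_*=J_0(l+1)\lesssim\log n$ steps in total. Step $i$ uses its own part $I_i$ of fold 1, of size $\asymp N/(i_*-i+1)^2$. Starting from $F_0=0$, a step at level $j$ is
$$F_i=F_{i-1}+L^{-1}\phi_j^\top\{\mathbb F_{I_i}\phi_j-\mathbb G_{I_i}(\phi_jF_{i-1})\}.$$
Set $\hat r_l=F_{i_*}$.

*Bias.* The matrix $A_j=\mathrm{Id}-L^{-1}\int\phi_j\phi_j^\top g$ has one block per cube, and $\|A_j\|\le\varrho=1-L^{-2}$. Since $\int\phi_jf=\int\phi_jr_jg$, a step multiplies the coefficient vector of $\mathbb EF-r_j$ by $A_j$. By norm equivalence, $J_0$ steps multiply $\|\mathbb EF-r_j\|_\infty$ by at most $C\varrho^{J_0}$. Choose $J_0$ so that this factor is at most $2^{-\alpha-1}$.

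Let $z_j=\|\mathbb EF-r\|_\infty$ at the end of level $j$, with $z_{-1}=\|r\|_\infty$. By (S2), $z_j\le2^{-\alpha-1}z_{j-1}+C\delta_j^\alpha$. Hence $z_j\lesssim\delta_j^\alpha$. The same argument bounds every $\|\mathbb EF_i\|_\infty$ by a constant.

*Variance.* Let $v_i$ be the operator norm of the covariance matrix of the coefficients of $F_i$. It is unchanged by the embedding $V_j\subset V_{j+1}$. At level $j$ we have $\mathbb EF_i(x)^2\lesssim1+k_jv_i$. By (S1) and the law of total variance,
$$v_i\le\varrho^2v_{i-1}+C(i_*-i+1)^2\Big\{\frac1m+\frac{1+k_jv_{i-1}}n\Big\}.$$
Now $(i_*-i+1)^2k_j\le J_0^2(l-j+1)^22^{-(l-j)}k_l\lesssim c_0n$. For small $c_0$ it follows that
$$v_i\le\varrho v_{i-1}+C(i_*-i+1)^2/m .$$
Summing gives $v_{i_*}\lesssim1/m$, which yields both moment bounds.

For $\hat\theta$, repeat the construction with $(X,\beta,\mathbb Y,n)$ in place of $(X_S,\alpha,\mathbb F,m)$. Stop at the largest $l$ with $2^{ld}\le c_0n$. ∎

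## Web Appendix B Learner Error Bounds

Throughout, $\varepsilon\ge\varepsilon_0$. Put $H_l=h\vee\delta_l$. Since $H_{l_*}\asymp\varepsilon^{1/(\alpha\vee\gamma)}$, we have for $l\le l_*$
$$D/n\lesssim\varepsilon^2,\qquad H_l^{-d_U}/m\lesssim\varepsilon^2,\qquad \delta_{l_n}^\alpha n^{-\beta/d}\lesssim\varepsilon. \tag{S3}$$
The last bound uses Assumption 2(c).

### B.1 Preliminary bounds

A subscript $Q$ selects the coordinates of $e$ that belong to an $h$-cube $Q$. Let $\Gamma=\int ee^\top f$. As in (S2), $\|e^\top\Gamma^{-1}b-\tau\|_\infty\lesssim\varepsilon$.

Raising eigenvalues to $1/L$ is a Frobenius projection onto a convex set that contains $\Gamma_Q$. Hence $\mathbb E\|\hat\Gamma_Q-\Gamma_Q\|_F^2\lesssim D/N$. Also $\|b_Q\|^2\lesssim1/D$, and
$$\|\hat\Gamma_Q^{-1}\hat b_Q-\Gamma_Q^{-1}b_Q\|\le L\|\hat b_Q-b_Q\|+L^2\|\hat\Gamma_Q-\Gamma_Q\|\,\|b_Q\| .$$
Therefore, for $x_0\in Q$,
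$$\mathbb E\{\hat\tau(x_0)-\tau(x_0)\}^2\lesssim\varepsilon^2+D\,\mathbb E\|\hat b_Q-b_Q\|^2,\qquad \mathbb E\|\hat\tau-\tau\|_2^2\lesssim\varepsilon^2+\mathbb E\|\hat b-b\|^2. \tag{S4}$$

Write $T\psi=\int e\,\theta\,\psi\,g$, so that $b=Tr$. Then
$$\|(T\psi)_Q\|^2\lesssim\|\psi\|_\infty^2/D. \tag{S5}$$

At level $l$, call the dyadic $u$-cubes of side $H_l$ *strata*. If $d_U=0$ there is one stratum. For $\psi\in V_l$ and an $h$-cube $Q$ whose $u$-coordinates lie in the stratum $\Sigma$,
$$D\int_{x_\tau\in Q}\psi^2\lesssim H_l^{-d_U}\int_{u\in\Sigma}\psi^2. \tag{S6}$$
This is an equality if $\delta_l\le h$. Otherwise it follows from norm equivalence in $u$ for each fixed $w$.

By Cauchy–Schwarz and (S6), $\|(T\psi)_Q\|^2\lesssim H_l^{-d_U}\|\psi\|_2^2/D$ for $\psi\in V_l$. Each $Q$ has boundedly many coordinates, so
$$\|(T_l)_Q\|_F^2\lesssim H_l^{-d_U}/D,\qquad \|T_l\|_F^2\lesssim H_l^{-d_U}. \tag{S7}$$

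**Lemma 2 (Moments).** *Let $l\le l_n$, and let $P$ be a fixed orthogonal projection.*

*(a) $\mathbb E\hat b_l=T\bar r_l$, and*
$$\mathbb E\|P(\hat b_l-T\bar r_l)\|^2\lesssim\frac{\operatorname{rank}P}n\Big(1+\frac{k_l}m\Big)+\frac{\|PT_l\|_F^2}m .$$

*(b) $\|\operatorname{Cov}\hat c_l\|\lesssim1/m$, and $\|\{\mathbb E\hat c_l-T(r-\bar r_l)\}_Q\|^2\lesssim\delta_l^{2\alpha}n^{-2\beta/d}/D$.*

*Proof.* For a unit vector $v$, let $e_v=v^\top e$, so that $\|e_v\|_2=1$.

(a) Given $\hat r_l$, the mean of $\hat b_l$ is $T\hat r_l$, and the variance of $v^\top\hat b_l$ is $\lesssim\int e_v^2\hat r_l^2/n$. Taking expectations and summing over an orthonormal basis of the range of $P$ gives the first term. The second term bounds $\mathbb E\|PT(\hat r_l-\bar r_l)\|^2$, by Lemma 1.

(b) We apply the law of total variance to $v^\top\hat c_l$ in three stages.

- Given $(\hat r_l,\hat\theta)$, its variance is $\lesssim\int e_v^2\hat\theta^2(1/m+\hat r_l^2/n)$. This has expectation $\lesssim1/m$, by independence and $k_l\lesssim n$.
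- Its conditional mean is $\int e_v\hat\theta(r-\hat r_l)g$. Given $\hat\theta$, this has variance $\lesssim\int e_v^2\hat\theta^2/m$.
- The remaining mean, $\int e_v\hat\theta(r-\bar r_l)g$, has variance $\lesssim1/n$.

Finally, $\mathbb E\hat c_l-T(r-\bar r_l)=\int e\,(\mathbb E\hat\theta-\theta)(r-\bar r_l)g$, and the bias bounds of Lemma 1 apply. ∎

### B.2 Upper bound in Theorem 1

Let $\varepsilon=\varepsilon_{\rm pt}$. We apply Lemma 2 with $P$ selecting the coordinates of $Q$.

Suppose $\varepsilon\ge m^{-1/(2+p_\tau)}$, so that $D/m\lesssim\varepsilon^2$. Take $\hat b=\hat b_{l_n}+\hat c_{l_n}$. Lemma 2, (S3), (S7) and $H_l^{-d_U}\le D$ give
$$D\,\mathbb E\|\hat b_Q-b_Q\|^2\lesssim D/m+\varepsilon^2\lesssim\varepsilon^2 .$$
By (S4), both risks are $\lesssim\varepsilon^2$. The same argument settles this case of Theorem 2.

Otherwise $m\varepsilon^{2+p_\tau}<1\le nm\varepsilon^{2+p_\tau+p_S}$. This gives $\varepsilon^{-p_S}\le n$, so $\delta_{l_0}\asymp\varepsilon^{1/\alpha}$. For $\hat b=\hat b_{l_0}$, Lemma 2(a), (S5) and (S7) give
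$$D\,\mathbb E\|\hat b_Q-b_Q\|^2\lesssim\delta_{l_0}^{2\alpha}+\frac Dn+\frac{Dk_{l_0}}{nm}+\frac{H_{l_0}^{-d_U}}m\lesssim\varepsilon^2 .$$
Now apply (S4). ∎

### B.3 Upper bound in Theorem 2

Let $\varepsilon=\varepsilon_{\rm ex}$. In the remaining case, $\varepsilon\ge n^{-2/(p_\tau+p_S)}\vee\varepsilon_{\rm rk}$. In particular, $Dk_l\lesssim n^2$ for $l\le l_*$.

**Lemma 3 (Learned subspaces).** *With probability at least $1-n^{-2}$, for all $l\le l_*$,*
$$\|(\mathrm{Id}-P_l)T_l\|^2\le3t_l,\qquad \operatorname{rank}P_l\lesssim H_l^{-d_U}/t_l .$$

*Proof.* Fix $l$ and drop it from $k$, $\phi$ and $H$. Let $E=\mathbb Y_4(e\phi^\top)-T_l$ and $E'=\mathbb Y_5(e\phi^\top)-T_l$. Put $\chi=\sqrt{Dk}/n\lesssim1$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centred $d_1\times d_2$ matrices $Z_i$ with $\|Z_i\|\le R$ and $\sigma^2=\|\sum\mathbb EZ_iZ_i^\top\|\vee\|\sum\mathbb EZ_i^\top Z_i\|$, it states that
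$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big\{-\frac{t^2/2}{\sigma^2+Rt/3}\Big\}.$$
For a fixed matrix $B$, the product $EB^\top$ is such a sum, with
$$R\lesssim\frac{\sqrt D}n\sup_x\|B\phi(x)\|,\qquad \sigma^2\lesssim\frac{a(B)+D\|B\|^2}n,\qquad a(B)=\max_QD\int_{x_\tau\in Q}\|B\phi\|^2 .$$
The same holds for $E'$. We apply the inequality $O(n^2)$ times over all levels, each time with failure probability $n^{-5}$.

First take $B=\mathrm{Id}$, for which $a(B)\lesssim k$. Since $\chi^2\lesssim k/n$, we obtain
$$\|E'\|^2\lesssim(k+D)\log^2n/n .$$

Call $B$ *thin* if the columns belonging to any one stratum form a matrix of rank $\lesssim DH^{d_U}$. Applying (S6) to each row of a thin $B$ gives $a(B)\lesssim D\|B\|^2$. Hence
$$\|EB^\top\|\lesssim\Big\{\|B\|\sqrt{D/n}+\frac{\sqrt D}n\sup_x\|B\phi(x)\|\Big\}\log n, \tag{S8}$$
and likewise for $E'$.

The matrices $T_l$ and $E'$ are block diagonal over strata, with $\lesssim DH^{d_U}$ rows per block. So each of the following three choices of $B$ is thin.

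1. Let $B$ select the coordinates of one $\delta_l$-cube. Then $\|E'B^\top\|\lesssim\log n$. Doing this for every cube gives $\sup_x\|E'\phi(x)\|\lesssim\sqrt k\log n$.
2. Let $B=\Pi$ be the projection onto the row space of $T_l$. Then $\|E\Pi\|^2+\|E'\Pi\|^2\lesssim(D/n+\chi^2)\log^2n$.
3. Condition on fold 5 and let $B=E'$. The bounds on $E'$ give $\|EE'^\top\|\lesssim(D/n+\chi)\log^2n$.

Thus the quantities in items 2 and 3 are at most $\eta=C(D/n+\chi)\log^2n$. For every unit vector $v$, expanding $v^\top\hat M_lv=v^\top(T_l+E)(T_l+E')^\top v$ gives
$$\big|v^\top\hat M_lv-\|T_l^\top v\|^2\big|\le2\sqrt\eta\,\|T_l^\top v\|+\eta\le\tfrac12\|T_l^\top v\|^2+3\eta .$$

The product $\delta_l^{2\alpha}\chi$ is proportional to a power of $\delta_l$. It is $\lesssim\varepsilon^2$ at $l=0$ and at $l=l_*$, and therefore at every level between. Together with (S3), this gives $3\eta\le t_l/2$ for large $n$.

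Consequently $\|T_l^\top v\|^2\le3t_l$ for unit $v$ in the kernel of $P_l$, and $\|T_l^\top v\|^2\ge t_l/3$ for unit $v$ in its range. The latter implies $\operatorname{rank}P_l\le3\|T_l\|_F^2/t_l$, and (S7) completes the proof. ∎

*Cost of the subspaces.* Let $\Psi(\delta)=\delta^{2\alpha}(h\vee\delta)^{-d_U}$, so that Lemma 3 gives $\operatorname{rank}P_l\lesssim\Psi(\delta_l)/\varepsilon^2$. We claim that
$$\Psi(\delta_l)\lesssim m\varepsilon^4\quad(l_0\le l\le l_*),\qquad\quad \Psi(\delta_l)\,k_l/n\lesssim m\varepsilon^4\quad(l\le l_0). \tag{S9}$$

If $\delta\asymp\varepsilon^{1/\alpha}$, then $\Psi(\delta)\asymp\varepsilon^{2-p_U}\le m\varepsilon^4$. If $\varepsilon^{1/\alpha}<\delta\le n^{-1/d_S}$, then $\varepsilon\ge\varepsilon_{\rm rk}$ gives $\Psi(\delta)\lesssim m\varepsilon^4$. Each $\delta_l$ with $l_0\le l\le l_*$ is within a constant factor of a $\delta$ of one of these two kinds. This proves the first claim.

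For $l\le l_0$ we have $H_l\ge H_{l_0}$ and $\delta_l^{2\alpha}k_l\le1\vee\delta_{l_0}^{2\alpha}k_{l_0}$. Hence
$$\Psi(\delta_l)k_l/n\lesssim H_{l_0}^{-d_U}/n+\Psi(\delta_{l_0}).$$
The second claim follows from the first, from (S3) and from $1/n\le\varepsilon^2$.

*Risk of (2).* Put $\bar r_{-1}=0$, and $\bar r_l=r_l$ for $l_0<l\le l_*$. Then $s_l=\bar r_l-\bar r_{l-1}$ lies in $V_l$, and $\|s_l\|_\infty\lesssim\delta_l^\alpha$. We have
$$\begin{aligned}\hat b-b={}&\sum_{l\le l_0}P_l(\hat b_l-\hat b_{l-1}-Ts_l)+P_\infty\{\hat c_{l_0}-T(r-\bar r_{l_0})\}\\&-\sum_{l\le l_0}(\mathrm{Id}-P_l)Ts_l-\sum_{l_0<l\le l_*}(\mathrm{Id}-P_\infty)Ts_l-(\mathrm{Id}-P_\infty)T(r-\bar r_{l_*}).\end{aligned}$$
Condition on folds 4 and 5, and work on the event of Lemma 3.

- By Lemma 2(a), (S7) and (S9), each summand of the first sum has mean square $\lesssim D/n+\Psi(\delta_l)k_l/(\varepsilon^2nm)+H_l^{-d_U}/m\lesssim\varepsilon^2$.
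- The next term is nonzero only if $l_0=l_n$. By Lemma 2(b), (S3) and (S9), its mean square is $\lesssim\varepsilon^2+\operatorname{rank}P_\infty/m\lesssim\varepsilon^2\log n$.
- Each summand in the second line has squared norm $\lesssim t_l\delta_l^{2\alpha}=\varepsilon^2\log^3n$. The last term has squared norm $\lesssim\varepsilon^2$, by (S5).

There are $O(\log n)$ terms, so the conditional mean square of $\hat b-b$ is $\lesssim\varepsilon^2\log^5n$.

Off the event, we bound all ranks by $CD$ and use (S5) for the second line. The conditional mean square is then $\lesssim n\log^2n$. This happens with probability at most $n^{-2}$, so it contributes $\lesssim\varepsilon^2\log^2n$. Now apply (S4). ∎

## Web Appendix C Lower Bounds

### C.1 Reduction and the term $\varepsilon_0$

Take $Y\in\{-1,1\}$ with $\mu_1=-\mu_0=w_1/2$. Then $\theta=w_1$ is known and belongs to $\mathcal H^\beta$.

Let $X$ have density $g$ given $S=1$, and density $\tilde f=\tilde r(x_S)g$ given $S=0$. In every construction, $g$ and $\tilde r$ take values in $[3/4,5/4]$, and both $g$ and $\tilde f$ have a uniform $X_\tau$-marginal. Then
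$$r=1+(1-n/N)(\tilde r-1),\qquad f=rg,\qquad \tau=\int w_1f\,dw,$$
and Assumptions 1 and 2(a) hold.

*Poissonization.* Consider independent Poisson processes with intensities $100ng$ (trial points) and $100m\tilde f$ (auxiliary points). The cohort can be simulated from them without knowing $(g,\tilde f)$:

1. Draw the labels $(S_i,S_i')$.
2. Give trial points to the participants and auxiliary points to the sampled non-participants, in random order.
3. Give uniform $X_\tau$ to all other units, and draw $(A,Y)$ from its known law given $X$.

By Chebyshev's inequality, each process runs out of points with probability at most $101/99^2$. So the total variation distance between two mixtures of cohort laws exceeds that between the corresponding Poisson mixtures by at most $0.05$.

*Testing.* A *bump of width $h$* is a translate and rescaling of a fixed smooth $[0,1]$-valued function. It is supported inside a cube of side $h$ and equals 1 at the centre. For each sign vector $\xi$ we construct a prior under which, almost surely,
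$$\tau=\tfrac12+a\sum_j\xi_jB_j . \tag{S10}$$
Here the $B_j$ are bumps, or sums of bumps, with disjoint supports. If their width is at least $h$ and $a\le ch^\gamma$, then $\tau\in\mathcal H^\gamma$.

Suppose that flipping any one sign changes the Poisson mixture by a small enough constant in Hellinger distance. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) then gives $R_{\rm ex}\gtrsim a^2\sum_j\|B_j\|_2^2$. This is $\gtrsim a^2$ when there is a bump in every cube of a grid. With a single bump centred at $x_0$, the two-point bound gives $R_{\rm pt}\gtrsim a^2$.

*The term $\varepsilon_0$.* For $\varepsilon=\varepsilon_n$, take $\tilde r=1$ and
$$g=1+c\varepsilon(w_1-\tfrac12)\sum_j\xi_jB_j(x_\tau),$$
with bumps of width $\asymp\varepsilon^{1/\gamma}$. A flip has Kullback–Leibler divergence $\lesssim c^2n\varepsilon^{2+p_\tau}=c^2$.

For $\varepsilon=m^{-1/(2+p_U)}$, take $g=1$ and
$$\tilde r=1+c\varepsilon(w_1-\tfrac12)\sum_j\xi_jB_j(u),$$
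with bumps in $u$ of width $\asymp\varepsilon^{1/(\alpha\vee\gamma)}$. If $d_U=0$, take $B_1=1$. A flip has divergence $\lesssim c^2m\varepsilon^{2+p_U}=c^2$.

In both cases the laws lie in the model for small $c$, and (S10) holds with $a\asymp\varepsilon$. Thus both risks are $\gtrsim\varepsilon_0^2$. With Section B.2, this proves (1).

### C.2 Moment matching

Say that a probability measure $\nu$ on $[-1,1]^q$ is *$(J,\kappa)$-balanced* if
$$\int F\,d\nu=-F(\kappa\mathbf 1)$$
for every monomial $F$ of degree at most $J$ that has an odd exponent. For example, the point mass at $-\mathbf 1$ is $(1,1)$-balanced.

**Lemma 4 (Balanced measures).** *For all integers $J,q\ge1$, a $(J,\kappa)$-balanced measure exists with $\kappa=1/(80J^{3/2}q^{1/2})$.*

*Proof.* We find a probability measure $\varpi$, invariant under coordinate sign changes, such that
$$|F(\kappa\mathbf 1)|\le2\int|F|\,d\varpi\quad\text{for all polynomials }F\text{ of degree at most }J. \tag{S11}$$
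The Hahn–Banach theorem then gives a function $G$ with $|G|\le2$ and $F(\kappa\mathbf 1)=\int FG\,d\varpi$ for all such $F$. The measure $\nu=(2-G)\varpi$ has mass one and is balanced.

For $\sigma\in[\kappa,1]$, let $\varpi_\sigma$ be uniform on $\{-\sigma,\sigma\}^q$. Let $\Phi(\sigma)$ be the mean of $F$ under the product law on the same set whose coordinates have mean $\kappa$. Under that law, the $i$-th moment of a coordinate is $\sigma^i$ for even $i$ and $\kappa\sigma^{i-1}$ for odd $i$. So $\Phi$ extends to an even polynomial of degree at most $J$, and $\Phi(\kappa)=F(\kappa\mathbf 1)$.

Put $\sigma_0=1/(8J)$. Bernstein's inequality for polynomials gives $|\Phi'|\le2J\sup_{[-1,1]}|\Phi|$ on $[-1/2,1/2]$. Hence every even polynomial $\Phi$ of degree at most $J$ satisfies
$$\sup_{[-1,1]}|\Phi|\le\tfrac43\sup_{[\sigma_0,1]}|\Phi| .$$
By Hahn–Banach, there is a signed measure $\eta$ on $[\sigma_0,1]$, of total variation at most $4/3$, with $\Phi(\kappa)=\int\Phi\,d\eta$ for all such $\Phi$. Let $\varpi$ be the mixture of the $\varpi_\sigma$ with weights proportional to $|\eta|$. For (S11) it remains to show that $|\Phi(\sigma)|\le\frac32\int|F|\,d\varpi_\sigma$ for $\sigma\ge\sigma_0$.

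Take norms under $\varpi_\sigma$. A polynomial of degree at most $J$ in independent signs satisfies $\|F\|_2\le\exp(J)\|F\|_1$ (O'Donnell, 2014, Theorem 9.22). Let $s=20J$, with conjugate exponent $s'$. Interpolation gives
$$\|F\|_{s'}\le\|F\|_1^{1-2/s}\|F\|_2^{2/s}\le\exp(0.1)\|F\|_1 .$$
The product law with means $\kappa$ has density $\ell=\prod_i(1+\kappa\zeta_i/\sigma^2)$, and
$$\|\ell\|_s\le\cosh(s\kappa/\sigma)^{q/s}\le\exp\{qs\kappa^2/(2\sigma_0^2)\}=\exp(0.1).$$
Hölder's inequality gives $|\Phi(\sigma)|\le\exp(0.2)\|F\|_1\le\frac32\|F\|_1$. ∎

### C.3 The main prior

Fix a $(J,\kappa)$-balanced $\nu$ on $[-1,1]^q$, with $\kappa\le1$. Put $K=J+1$, and fix a dyadic $\delta$ with $\delta^{-\Delta}\ge2^{d_U+1}K$. Let each $B_j$ be supported in a set $Q_j$, with the $Q_j$ disjoint.

Choose a smooth $\varphi$ with compact support in $(-1,1)^{d_U}$ and $\sum_{i\in\mathbb Z^{d_U}}\varphi^2(u-i)=1$. If $d_U=0$, take $\varphi=1$. Choose a smooth $\psi\ne0$ with compact support in $(0,1)^\Delta$, such that $|\psi|\le1/4$ and $\int\psi=\int w_1\psi=0$.

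*Blocks.* The half-cube $\{w_1<1/2\}$ contains $\delta^{-\Delta}/2$ dyadic cubes of side $\delta$. Without using any cube twice, allot
$$N_\delta=\lfloor\delta^{-\Delta}/(2^{d_U+1}K)\rfloor$$
$K$-tuples of these cubes to each parity class of $\mathbb Z^{d_U}$. A *block* is a grid point $i\in\{0,\dots,1/\delta\}^{d_U}$ together with one tuple allotted to its parity class.

A block has $K$ *cells* $c$, one for each cube of its tuple. If that cube has lower corner $w^c$, and $\iota$ is the first unit vector, put
$$\psi_c(u,w)=\varphi(u/\delta-i)\Big\{\psi\Big(\frac{w-w^c}\delta\Big)+\psi\Big(\frac{w-w^c-\iota/2}\delta\Big)\Big\}.$$
The *region* $R$ of the block is the set of $x\in[0,1]^d$ with $\|u-\delta i\|_\infty<\delta$ and $w$ in one of its $K$ cubes or their translates by $\iota/2$. Regions are disjoint, and so are the supports of all the $\psi_c$.

We require that each region meet at most $q$ of the sets $\{x_\tau\in Q_j\}$. Within a block, we identify those indices $j$ with distinct coordinates of $\mathbb R^q$.

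*Latent variables.* Independently in each block, declare a uniformly random odd-sized subset of the $K$ cells *active*.

- An active cell has $\zeta_c=\kappa\mathbf 1$, and $\lambda_c$ equal to the reciprocal of the number of active cells in its block.
- An inactive cell has an independent $\zeta_c\sim\nu$, and $\lambda_c=0$.

Thus $\sum_c\lambda_c\zeta_c=\kappa\mathbf 1$ in every block. Moreover, any $J$ of the $K$ activity indicators are independent fair coins.

With $\varsigma(w)=\operatorname{sign}(w_1-1/2)$, set
$$g=1+\varsigma\sum_c\psi_c\sum_j\xi_j\zeta_{cj}B_j,\qquad \tilde r=1+\rho\sum_c\lambda_c\psi_c .$$
If $\rho\le c\delta^\alpha$ for a small constant $c$, then $r\in\mathcal H^\alpha$.

Fix $(u,z)$ and integrate over $w$. The functions $\psi_c$ and $\varsigma\psi_c$ integrate to zero against both $1$ and $w_1$. The function $\varsigma\psi_c^2$ integrates to zero against $1$, and to $\varphi^2(u/\delta-i)\delta^\Delta\|\psi\|_2^2/2$ against $w_1$. So $g$ and $\tilde f$ have uniform $X_\tau$-marginals, and (S10) holds exactly, with
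$$a=(1-n/N)\,\rho\kappa N_\delta\delta^\Delta\|\psi\|_2^2/2\asymp\rho\kappa/K .$$

**Lemma 5 (Hellinger bound).** *Let $R^*=R\cap\{x_\tau\in\bigcup_jQ_j\}$ and $\Lambda=nK\delta^{d_S}$. Suppose $n|R^*|+m|R|\lesssim1$ for every block. Then flipping $\xi_j$ changes the Poisson mixture by a squared Hellinger distance*
$$\lesssim|Q_j|\big\{m\rho^2\kappa^2(1+\Lambda)+n(C\Lambda)^J/J!\big\}.$$
*The second term can be omitted if there is a single sign, $J=\kappa=1$, and $\nu$ is the point mass at $-1$.*

*Proof.* Discard trial points outside the sets $R^*$ and auxiliary points outside the regions. Their intensities are fixed and do not depend on $\xi$. The law of the remaining points is a product over blocks, so it suffices to add the squared Hellinger distances of the blocks.

In one block, the two counts are Poisson with means $100n|R^*|$ and $100m|R|$, whatever the latent variables. Given the counts, with total $t$, the positions have density $\ell_\xi=\mathbb E[G_\xi\Upsilon]$ with respect to the uniform law. Here the expectation is over the latent variables, and
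$$G_\xi=\prod_{\text{all points}}g(x_i),\qquad \Upsilon=\prod_{\text{auxiliary points}}\tilde r(x_i).$$
We have $\ell_\xi\ge2^{-t}$. The factor $\Upsilon$ depends on the latent variables only through the active set. It satisfies $|\Upsilon-1|\le2^t\rho$, and equals 1 if there is no auxiliary point.

Let $\xi'$ be $\xi$ with sign $j$ flipped. Let $\mathcal E$ be the event that some point lies in $R_j=R\cap\{x_\tau\in Q_j\}$. Outside $\mathcal E$ we have $G_\xi=G_{\xi'}$, and in all cases $|\ell_\xi-\ell_{\xi'}|\le C^t$.

The difference $G_\xi-G_{\xi'}$ is a sum of at most $2^t$ monomials in the entries of the $\zeta_c$. Each has degree at most $t$ and a coefficient of absolute value at most 2. In each, some $\zeta_{cj}$ has an odd exponent.

Suppose $t\le J$. Each monomial then involves at most $J$ cells. Their vectors $\zeta_c$ are independent draws from the equal mixture of $\nu$ and the point mass at $\kappa\mathbf 1$. By balance, $\mathbb E[G_\xi-G_{\xi'}]=0$.

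Given the active set, the $\zeta_c$ are still independent. The factor from a cell with an odd exponent has conditional mean $\pm\kappa^{i}$, where $i\ge1$ is its degree. The other factors are bounded by 1. So each monomial has conditional mean at most $\kappa$ in absolute value, and
$$|\ell_\xi-\ell_{\xi'}|=\big|\mathbb E[(G_\xi-G_{\xi'})(\Upsilon-1)]\big|\le C^t\rho\kappa\,\mathbb I(\mathcal E,\ \text{some auxiliary point}). \tag{S12}$$
In the special case, $(\zeta_1,\zeta_2)$ is uniform on $\{(1,-1),(-1,1)\}$. Then $\mathbb E[G_\xi-G_{\xi'}]=0$, and (S12) holds, for every $t$.

Let $\mathbb E_0$ denote expectation under the homogeneous Poisson processes. The squared Hellinger distance of the block is at most
$$\mathbb E_0\frac{(\ell_\xi-\ell_{\xi'})^2}{\ell_\xi}\le\mathbb E_0\,C^t\big\{\rho^2\kappa^2\,\mathbb I(\mathcal E,\ \text{some auxiliary point})+\mathbb I(\mathcal E,\ t>J)\big\}.$$
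Bound the first indicator by the number of auxiliary points in $R_j$, plus the number of pairs made of an auxiliary point and a different point in $R_j$. Bound the second by the number of ways to choose a point in $R_j$ and a set of $J$ other points.

By hypothesis, $\mathbb E_0C^t\lesssim1$. The Mecke formula for Poisson processes and $m\le n$ therefore give the bound
$$C|R_j|\big\{m\rho^2\kappa^2(1+n|R|)+n(Cn|R|)^J/J!\big\}.$$
Finally, $n|R|\lesssim\Lambda$, and the sum of $|R_j|$ over blocks is at most $|Q_j|$. ∎

### C.4 Lower bound in Theorem 1

Let $\varepsilon=\min\{m^{-1/(2+p_\tau)},(nm)^{-1/(2+p_\tau+p_S)}\}$. By Section C.1 we may assume $\varepsilon\ge\varepsilon_0$.

Use the special case of Lemma 5, with one bump of width $h=\varepsilon^{1/\gamma}$ centred at $x_0$. Take a dyadic $\delta\asymp\varepsilon^{1/\alpha}$ with $\delta\le2^{-d_U-2}$, and $\rho=c\varepsilon$.

Divide the inequality $nm\varepsilon^{2+p_\tau+p_S}\le1$ by $n\varepsilon^{2+p_\tau}\ge1$, and separately by $m\varepsilon^{2+p_U}\ge1$. This gives
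$$m|R|\lesssim m\varepsilon^{p_S}\le1,\qquad n|R^*|\lesssim n\delta^{d_S}h^{d_\tau}(\delta\vee h)^{-d_U}\asymp n\varepsilon^{p_S+p_\tau-p_U}\le1 .$$
So Lemma 5 applies. The squared distance is $\lesssim c^2m\varepsilon^{2+p_\tau}(1+n\varepsilon^{p_S})\le2c^2$. Since $a\asymp c\varepsilon$, a small $c$ gives $R_{\rm pt}\gtrsim\varepsilon^2$. ∎

### C.5 Lower bound in Theorem 2

The rate $\varepsilon_{\rm ex}$ is the largest of $\varepsilon_0$ and the two values of $\varepsilon$ treated below. In each case we may assume $\varepsilon\ge\varepsilon_0$, and we take a dyadic $h\asymp\varepsilon^{1/\gamma}$. The hypothesis of Lemma 5 holds whenever $\Lambda\lesssim1$.

*Directions that the trial cannot locate.* Let $\varepsilon=\min\{m^{-1/(2+p_\tau)},n^{-2/(p_\tau+p_S)}\}$. Let the $Q_j$ be all the $h$-cubes, each with one bump, and let $q$ be their number. Take $J=\kappa=1$, with $\nu$ the point mass at $-\mathbf 1$. Take a dyadic $\delta\asymp c'\varepsilon^{1/\alpha}$ and $\rho=c\delta^\alpha$.

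Then $\Lambda\lesssim c'n\varepsilon^{p_S}\le c'/(n\varepsilon^{p_\tau})\le c'$. Lemma 5 bounds the squared distance by a multiple of
$$\varepsilon^{p_\tau}(c^2m\varepsilon^2+c'n^2\varepsilon^{p_S})\le c^2+c' .$$
For small fixed $c$ and $c'$ we have $a\asymp\varepsilon$, so $R_{\rm ex}\gtrsim\varepsilon^2$.

*Too many directions.* Let $\varepsilon=\min\{m^{-1/(2+p_\tau)},\varepsilon_{\rm rk}\}$, and let $\delta_\circ\le n^{-1/d_S}$ attain the maximum that defines $\varepsilon_{\rm rk}$. Let $H$ be the smallest power of two that is at least $h\vee\delta_\circ$. Then
$$\varepsilon\le\delta_\circ^\alpha,\qquad m\varepsilon^4\lesssim\delta_\circ^{2\alpha}H^{-d_U},\qquad m\varepsilon^2\lesssim h^{-d_\tau}. \tag{S13}$$

There are $H^{d_U}h^{-d_\tau}$ cubes of side $h$ over each dyadic $u$-cube of side $H$, and this number is a power of two. Let $q_0\ge1$ be the largest power of two with
$$q_0\le\min\{\delta_\circ^{2\alpha}/\varepsilon^2,\ H^{d_U}h^{-d_\tau}\}.$$
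Split the $h$-cubes over each $u$-cube into $q_0$ equal groups. Let the $Q_j$ be the unions of these groups, and let $B_j$ be the sum of the bumps in $Q_j$. Then $|Q_j|=H^{d_U}/q_0$, and (S13) gives $m\varepsilon^2|Q_j|\lesssim1$.

Take $J=\lceil\log n\rceil$ and a dyadic $\delta\in(\delta_\circ/(2K),\delta_\circ/K]$. Then $\Lambda\le1$, and $\delta^{-\Delta}\ge2^{d_U+1}K$ for large $n$. Since $2\delta\le H$, each region meets at most $q=2^{d_U}q_0$ groups. Take $\nu$ and $\kappa$ from Lemma 4, and set
$$\rho=c\,\varepsilon\sqrt{q_0}\,K^{-\alpha}\lesssim c\,\delta^\alpha .$$
Then $\rho\kappa\lesssim c\varepsilon$ and $a\asymp c\varepsilon(\log n)^{-\alpha-5/2}$.

Lemma 5 bounds the squared distance by a multiple of $c^2+nC^J/J!$. The second term tends to zero, because $J\ge\log n$. Hence $R_{\rm ex}\gtrsim\varepsilon^2(\log n)^{-2\alpha-5}$, which completes the proof. ∎
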